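# Taming Price Fluctuations Is Not Free: Monotone Bandit Optimization of Separable Costs in Many Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Salem, Gupta and Kamble showed that a seller of one product with smooth, strongly concave revenue loses essentially nothing by experimenting with monotone prices. They asked whether this extends to higher dimensions. We show that monotonicity costs a polynomial factor in the dimension, even when the products do not interact. Our setting is that of separable, $1$-strongly convex, $\kappa$-smooth costs on $[-1,1]^d$ with minimizer in $[-\frac12,\frac12]^d$. The horizon $T$ and the parameter $\kappa$ are known, and each round reveals the total cost plus standard Gaussian noise.

For $\kappa\ge4$ and $T\ge16\kappa^3(\kappa+d)$, the minimax regret of coordinate-wise monotone algorithms is $\tilde\Theta\big(d\sqrt{\kappa(\kappa+d)T}\big)$, with no logarithmic loss in the lower bound. For fixed $\kappa>1$ and $T\ge d^2$, we also determine what fluctuations are worth: with an average of $k$ backward moves allowed per price, the minimax regret is $\Theta\big(d\sqrt{T(1+d/(k+1))}\big)$. Monotonicity thus costs a factor $\Theta(\sqrt d)$, and order $d^2$ backward moves are necessary and sufficient to remove it. For quadratics with identity Hessian and $T\ge\max\{2,d^2\}$, the monotone rate is $\Theta\big(d\sqrt{T(1+d/\log T)}\big)$.

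## 1 Introduction

Customers dislike prices that go up and down for no visible reason, yet learning algorithms produce such prices routinely. One remedy, motivated by fairness in hindsight [3], is to let each price move in only one direction. Salem, Gupta and Kamble [1] studied this constraint for a smooth, strongly convex cost of one variable under noisy bandit feedback. Their Adaptive Lagged Gradient Descent has regret $O(\sqrt T\log^2T)$, which is the unconstrained rate up to logarithms. They left open whether the unconstrained rates can be attained in higher dimensions under coordinate-wise monotonicity.

The unconstrained rate in dimension $d$ is $d\sqrt T$ [8, 9]. We examine the case that looks most favorable to monotonicity, in which the cost is a sum of $d$ unrelated one-dimensional costs. Here the right direction for one price never depends on another. As usual in bandit optimization, only the total cost is observed.

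The challenge in [1] is to avoid overshooting the optimum. With many products a second obstacle appears. The rate $d\sqrt T$ is obtained by perturbing all coordinates at once in nearly orthogonal patterns, so that each observation is informative about every coordinate. Monotone price paths cannot do this, because *bounded monotone sequences are nearly collinear*. Any $d$ of them lie close to a common subspace of dimension $d/2$. In half of the directions, the seller therefore learns no faster than by testing one product at a time.

We quantify this obstacle in three theorems, summarized in Table 1. The lower bounds apply to every larger class of costs, including non-separable ones.

- Theorem 1 gives the trade-off between regret and the number of backward moves, up to factors depending only on the condition number $\kappa>1$. Its upper bound also removes the $\log^2T$ factor of [1] when the minimizer lies in the middle half of the interval.
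- Theorem 2 shows that the obstacle persists for quadratics with identity Hessian. Knowing the curvature saves at most a factor of order $\sqrt{\log T}$, obtained by testing different products on different time scales.
- Theorem 3, our main result, determines the joint dependence on $d$ and $\kappa$ up to logarithms. Avoiding overshoot takes about $\kappa$ cautious steps per product at each scale, so one might expect $\kappa d$ measurements to be needed. About $\kappa+d$ suffice. By convexity a change in one slope cannot be cancelled by a change in another, so many products can be monitored through their sum.

| Constraint | Curvature | Horizon | Minimax regret | Theorem |
|---|---|---|---|---|
| none | fixed $\kappa>1$ | $T\ge d^2$ | $\Theta(d\sqrt T)$ | 1 (cf. [8, 9]) |
| $kd$ backward moves | fixed $\kappa>1$ | $T\ge d^2$ | $\Theta\big(d\sqrt{T(1+d/(k+1))}\big)$ | 1 |
| monotone | $\kappa=1$ | $T\ge\max\{2,d^2\}$ | $\Theta\big(d\sqrt{T(1+d/\log T)}\big)$ | 2 |
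| monotone | any $\kappa\ge4$ | $T\ge16\kappa^3(\kappa+d)$ | $\tilde\Theta\big(d\sqrt{\kappa(\kappa+d)T}\big)$ | 3 |

*Table 1: Rates for separable costs on $[-1,1]^d$ with minimizer in $[-\frac12,\frac12]^d$, when the noisy total cost is observed.*

Section 2 reviews earlier work and Section 3 sets up the problem. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5. Section 6 lists open questions.

## 2 Related Work

**Monotone decisions.** The closest work is [1], from which we take the use of lagged points and conservative secant steps. Its journal version [2] obtains $\tilde O(\sqrt T)$ regret for separable costs over several groups. There each group's cost is observed separately, so collinearity does not arise. For one product with Lipschitz unimodal revenue, Chen [4] and Jia, Li and Ravi [5] proved that the monotone rate is $\tilde\Theta(T^{3/4})$. Our Claim 1 adapts their change-of-measure argument. Parametric demand is treated in [6], and limits on the number of price changes in [7]. These four works concern a single product. We know of no earlier lower bound that separates monotone from unconstrained learning in its dependence on $d$.

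**Stochastic convex optimization.** Shamir [8] proved the $\Omega(d\sqrt T)$ lower bound for smooth, strongly convex costs. Akhavan, Pontil and Tsybakov [9] gave an upper bound whose leading term has order $d\sqrt{\kappa T}$. The lower bound in Theorem 3 exceeds this by a factor $\sqrt{\kappa+d}$. The advantage of simultaneous perturbation over coordinate-wise differences was emphasized by Spall [10].

**Experimental design and information bounds.** The comparison between orthogonal and one-at-a-time designs is classical [11, 12], and Algorithm 1 uses the Hadamard weighing designs of [11]. Our lower bounds cover all adaptive, randomized designs with continuous levels. Lemma 1 adds a data-dependent projection to the van Trees inequality [13], which was applied to pricing in [14]. Claim 2 combines the mixture bound of Yang and Barron [15] with the small entropy of monotone sequences, which also underlies online isotonic regression [16]. Algorithm 3 borrows from group testing [17] and from tree-based searches for heavy hitters [18].

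## 3 Problem Formulation and Preliminaries

**Problem Formulation.** For $\kappa\ge1$, let $\mathcal F_d(\kappa)$ be the set of functions $f(x)=\sum_{i=1}^df_i(x_i)$ in which each $f_i:\mathbb R\to\mathbb R$ is $1$-strongly convex, is $\kappa$-smooth, and has its minimizer $x_i^*$ in $[-\frac12,\frac12]$.

A possibly randomized algorithm knows $d,\kappa,T$. In round $t$ it chooses $x_t\in[-1,1]^d$ and observes $Y_t=f(x_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. Our upper bounds hold for any independent, centered, $1$-sub-Gaussian noise. The regret is $\mathbb E\sum_{t\le T}(f(x_t)-f(x^*))$.

A *reversal*, or backward move, is a pair $(t,i)$ with $x_{t+1,i}<x_{t,i}$. For an integer $k\ge0$, let $R_k(d,\kappa,T)$ be the minimax regret over $\mathcal F_d(\kappa)$ among algorithms that make at most $kd$ reversals on every sequence of observations. The *monotone* algorithms are those with $k=0$.

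**Preliminaries.** We write $c,C$ for positive absolute constants and $c_\kappa,C_\kappa$ for positive constants depending only on $\kappa$. We use the standard inequalities
$$
1\le\frac{f_i'(u)}{u-x_i^*}\le\kappa,\qquad \tfrac12(u-x_i^*)^2\le f_i(u)-f_i(x_i^*)\le\min\Big\{\tfrac\kappa2(u-x_i^*)^2,\ \tfrac12f_i'(u)^2\Big\}. \tag{1}
$$

The usual van Trees inequality involves the *expected* information matrix, and averaging over a random design can hide the collinearity of each realized path. The next lemma removes the well-explored directions before taking expectations.

**Lemma 1.** *Let $\theta\in\mathbb R^d$ have independent coordinates with density $\rho^{-1}\cos^2(\pi u/2\rho)$ on $[-\rho,\rho]$. Suppose an algorithm observes $Y_t=h(x_t)+\langle\theta,\phi_t\rangle+\xi_t$ for $t\le n$, where $\phi_t=\phi(x_t)$ and $h,\phi$ are known bounded functions. Then every bounded estimator $\hat\theta$ satisfies*
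$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\pi^2d/\rho^2+\sum_t\mathbb E\|\phi_t\|^2}. \tag{2}
$$
*Moreover, fix a partition of $\{1,\dots,n\}$ into at most $d/2$ intervals, and let $a(t)$ be the first element of the interval containing $t$. Then*
$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2/4}{\pi^2d/\rho^2+\sum_t\mathbb E\|\phi_t-\phi_{a(t)}\|^2}. \tag{3}
$$

Inequality (2) is classical. Both are proved in Appendix A.

## 4 The Well-Conditioned Case

### 4.1 A Budget of Reversals

Put $\Lambda=\max\{1,d/(k+1)\}$ and assume $T\ge d^2$. Algorithm 1 keeps a nondecreasing estimate $y_j$ of $x^*$ and plays behind it by a shrinking lag. It spends its reversals on measuring batches of products together, mostly in the last phases.

Set
$$
q=1-\tfrac1{2\kappa},\qquad \ell_j=\tfrac12q^j,\qquad \delta_j=\ell_j-\ell_{j+1}=\tfrac{\ell_j}{2\kappa}.
$$
Let $J\ge0$ be the least integer with $\ell_J\le\frac12(\Lambda/T)^{1/4}$. For $j<J$ let $u_j=J-j$, let $b_j$ be the largest power of two not exceeding $\min\{d,\max\{1,k/(2u_j^2)\}\}$, and let $n_j=\lceil8u_j/(b_j\delta_j^4)\rceil$.

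> **Algorithm 1: Lagged Weighing**
>
> Start with $y_{0,i}=-\frac12$ for all $i$. For $j=0,\dots,J-1$:
>
> 1. Call $y_{j,i}-\ell_j$ the *low* level of coordinate $i$, and $y_{j,i}-\ell_{j+1}$ its *high* level.
> 2. Split the coordinates into $\lceil d/b_j\rceil$ batches of size at most $b_j$. Process these in order, keeping earlier batches high and later batches low.
> 3. To process a batch, give its coordinates distinct columns of the Sylvester–Hadamard matrix $A$ of order $b_j$. Read $+1$ as high and $-1$ as low. For each row $A_s$, play $-A_s$ for $n_j$ rounds and then $A_s$ for $n_j$ rounds. Let $D_s$ be the second sample mean minus the first. Set $\hat g_i=(b_j\delta_j)^{-1}\sum_sA_{si}D_s$.
> 4. Set $y_{j+1,i}=\min\{\frac12,\max\{y_{j,i},\ y_{j,i}-\ell_j-\hat g_i/\kappa-\delta_j\}\}$.
>
> Afterwards keep each coordinate at $y_{J,i}-\ell_J$.

All our algorithms are cut off after round $T$.

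**Lemma 2.** *For $\kappa\ge1$ and $T\ge d^2$, Algorithm 1 makes at most $k$ reversals in each coordinate and has regret at most $C_\kappa d\sqrt{\Lambda T}$.*

**Proof of Lemma 2.** All levels lie in $[-1,1]$, and each low level is at least the previous high level. A phase with $b_j=1$ has no reversals. Any other phase has at most $b_j\le k/(2u_j^2)$ per coordinate, and these bounds sum to at most $k$.

Fix a coordinate and drop its index. In phase $j$, the secant slope between its two levels equals $f'(z)$ for some $z$ between them. Let $e_j=(\hat g-f'(z))/\kappa$. By separability and the orthogonality of the columns of $A$, the error $e_j$ is sub-Gaussian with variance proxy at most $2/(b_jn_j\delta_j^2)\le\delta_j^2/(4u_j)$. Hence $\|e_j\|_{L^2}\le\delta_j$, and
$$
\mathbb E(|e_j|-\delta_j)_+^2\le\int_0^\infty4t\,e^{-2u_j(\delta_j+t)^2/\delta_j^2}\,dt\le e^{-2u_j}\delta_j^2.
$$

By (1), $z-f'(z)/\kappa-x^*=\lambda(z-x^*)$ for some $\lambda\in[0,1-1/\kappa]$. Also $0\le z-(y_j-\ell_j)\le\delta_j$. So the overshoot $o_j=(y_j-x^*)_+$ and the undershoot $v_j=(x^*-y_j)_+$ satisfy
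$$
o_{j+1}\le o_j+(|e_j|-\delta_j)_+,
$$
$$
v_{j+1}\le(1-\tfrac1\kappa)(v_j+\ell_j)+2\delta_j+|e_j|=(1-\tfrac1\kappa)v_j+\ell_j+|e_j|.
$$
Since $o_0=0$ and $\delta_j\le2^{u_j}\delta_J$, we get $\|o_j\|_{L^2}\le\delta_J\sum_{u\ge1}(2/e)^u\le3\delta_J$. Since $v_0\le1$, induction gives $\|v_j\|_{L^2}\le4\kappa\ell_j$. Thus a round of phase $j$ costs at most $C_\kappa d\ell_j^2$ in expectation, and a round after the last phase costs at most $C_\kappa d\ell_J^2$.

We have $d/b_j\le6u_j^2\Lambda$, so the deterministic length of phase $j$ is at most $4dn_j\le4d+C_\kappa u_j^3\Lambda/\ell_j^4$. The regret is therefore at most
$$
C_\kappa\Big(d^2+\frac{d\Lambda}{\ell_J^2}\sum_{u\ge1}u^3q^{2u}+dT\ell_J^2\Big).
$$
The lemma follows because $\frac14\le\ell_J(T/\Lambda)^{1/4}\le\frac12$ and $d\le\sqrt T$. ∎

No algorithm makes better use of its reversals.

**Theorem 1.** *For $\kappa>1$, $d\ge1$, $k\ge0$ and $T\ge d^2$,*
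$$
c_\kappa\,d\sqrt{T\Big(1+\frac d{k+1}\Big)}\le R_k(d,\kappa,T)\le C_\kappa\,d\sqrt{T\Big(1+\frac d{k+1}\Big)}.
$$

**Proof of Theorem 1.** The upper bound is Lemma 2. For the lower bound, let $\eta=\frac12\min\{\kappa-1,1\}$, $r=(\Lambda/T)^{1/4}\le1$ and $\rho=\eta r$. Draw $\theta$ from the prior of Lemma 1 and set
$$
f_i(u)=\tfrac{1+\eta}2u^2-\theta_i\,r\tanh(u/r).
$$
Since $|\tanh''|\le1$, we have $1\le f_i''\le\kappa$. The first-order condition gives $|x_i^*|\le\rho\le r/2$ and $\theta_i=\Psi(x_i^*)$, where $\Psi(u)=(1+\eta)u\cosh^2(u/r)$. In particular $f\in\mathcal F_d(\kappa)$.

The function $\Psi$ is $3$-Lipschitz on $[-\rho,\rho]$. Define $\hat\theta_i$ by clipping the time average of $x_{t,i}$ to this interval and applying $\Psi$. By (1) and Jensen's inequality, the Bayes regret is at least $\frac T{18}\mathbb E\|\hat\theta-\theta\|^2$.

Lemma 1 applies with $\phi(x)_i=-r\tanh(x_i/r)$. Suppose first that $\Lambda>1$, so that $d\ge2$. Split time into $\lfloor d/2\rfloor$ intervals of length at most $6T/d$. If coordinate $i$ has $k_i$ reversals, then the sequence $\phi_{t,i}\in[-r,r]$ has total variation at most $2r(1+2k_i)$. Within an interval, $(\phi_{t,i}-\phi_{a(t),i})^2$ is at most $2r$ times the variation on that interval. Hence, on every path,
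$$
\sum_t\|\phi_t-\phi_{a(t)}\|^2\le\frac{6T}d\sum_i4r^2(1+2k_i)\le48Tr^2(k+1)=\frac{48dTr^2}\Lambda.
$$
We use (3) in this case. If $\Lambda=1$ we use (2) with $\|\phi_t\|^2\le dr^2$. Either way,
$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d/4}{\pi^2/(\eta r)^2+48Tr^2/\Lambda}\ge c\,\eta^2dr^2.
$$
The regret is thus at least $c\eta^2d\sqrt{\Lambda T}$. ∎

The lower bound is unchanged if the budget holds only in expectation, or if a whole nonincreasing run of a price counts as one reversal.

### 4.2 Known Curvature

When $\kappa=1$, the cost is $\frac12\|x-\theta\|^2$ plus a constant. Measurements taken far from the optimum are now informative. Suppose we sample $n$ times, raise coordinate $i$ from $a$ to $b$, and sample $n$ more times. Since
$$
\theta_i=\frac{a+b}2-\frac{f_i(b)-f_i(a)}{b-a},
$$
this *$n$-sample test* estimates $\theta_i$ with variance proxy $2/(n(b-a)^2)$. We always clip the estimate to $[-\frac12,\frac12]$.

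One product can therefore be tested early and far from its optimum while another waits close to its own. For $T\ge2^{16}$ put
$$
L=\lfloor\tfrac1{16}\log_2T\rfloor,\qquad G=\lceil d/L\rceil,\qquad B=\sqrt{GT},\qquad \delta_l=2^{-l-2}.
$$

> **Algorithm 2: Staggered Testing**
>
> 1. Start at $(-1,\dots,-1)$. Raise each coordinate in turn to $-\frac34$ by a $\lceil B/d\rceil$-sample test, obtaining $\hat\theta_i$.
> 2. Split the coordinates into groups $1,\dots,L$ of size at most $G$. Move each coordinate $i$ of group $l$ to $\hat\theta_i-2\delta_l$.
> 3. For $l=1,\dots,L$, take the coordinates $i$ of group $l$ in turn. Raise $i$ to $\hat\theta_i-\delta_l$ by a $\lceil B/(G\delta_l^2)\rceil$-sample test, obtaining $\tilde\theta_i$. Then fix it at $\max\{\hat\theta_i-\delta_l,\tilde\theta_i\}$.

**Theorem 2.** *For $d\ge1$ and $T\ge\max\{2,d^2\}$,*
$$
c\,d\sqrt{T\Big(1+\frac d{\log T}\Big)}\le R_0(d,1,T)\le C\,d\sqrt{T\Big(1+\frac d{\log T}\Big)}.
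$$

**Proof of Theorem 2.** *Upper bound.* For $T<2^{16}$ use Lemma 2. Otherwise use Algorithm 2, which is monotone. It suffices to show that each coordinate $i$, say in group $l$, contributes $O(B)$ to the regret.

Since $B\ge d\ge G$, Step 1 lasts at most $4B$ rounds. We have $B/d\ge T^{1/4}/\sqrt L$ and $\delta_L\ge T^{-1/16}/4$, so
$$
\mathbb P(|\hat\theta_i-\theta_i|>\delta_L)\le2\exp\Big(-\frac{T^{1/8}}{1024\sqrt L}\Big)\le\frac CT.
$$
This event contributes $O(1)$. Outside it, coordinate $i$ stays within $3\delta_l$ of $\theta_i$ from Step 2 until it is fixed. That takes at most $4B\sum_{l'\le l}\delta_{l'}^{-2}\le6B/\delta_l^2$ rounds, and so costs $O(B)$. Because $\hat\theta_i-\delta_l\le\theta_i$, the final error is at most $|\tilde\theta_i-\theta_i|$, whose mean square is at most $2G/B=2B/T$. The remaining rounds thus cost at most $B$.

*Lower bound.* Take $f(x)=\frac12\|x\|^2-\langle\theta,x\rangle$ with the prior of Lemma 1, and let $R=\frac12\sum_t\mathbb E\|x_t-\theta\|^2$.

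First let $\rho=\frac12T^{-1/4}$. Apply (2) to the average of the $x_t$, using $\|x_t\|^2\le2\|x_t-\theta\|^2+2d\rho^2$. This gives $2R/T\ge d^2/(Cd\sqrt T+4R)$, so $R\ge cd\sqrt T$. That settles the case $d<8\log T$.

Now suppose $\eta:=8\log T/d\le1$, and take $\rho=\frac12$ and $n=\lceil T/2\rceil$. Partition $\{1,\dots,n\}$ into intervals starting at $t_1=1$ and $t_{j+1}=\lfloor(1+\eta)t_j\rfloor+1$. There are at most $1+2\log T/\eta\le d/2$ of them, and the $j$th has at most $\eta t_j$ elements besides its first.

Let $U_t=\|(\theta-x_t)_+\|^2$ for $t\le n$, let $U_t=0$ for $t>n$, and let $W_t=\|(x_t-\theta)_+\|^2$. Monotonicity and the inequality $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$ give
$$
\|x_t-x_{a(t)}\|^2\le2(U_{a(t)}-U_t)+2(W_t-W_{a(t)}).
$$
As $U$ is nonincreasing and $W$ is nondecreasing,
$$
\sum_{t\le n}(U_{a(t)}-U_t)\le\eta\sum_jt_j(U_{t_j}-U_{t_{j+1}})\le\eta\sum_tt(U_t-U_{t+1})=\eta\sum_{t\le n}U_t,
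$$
$$
\sum_{t\le n}(W_t-W_{a(t)})\le\eta nW_n\le\eta\sum_{t=n}^TW_t.
$$
Therefore $\sum_{t\le n}\mathbb E\|x_t-x_{a(t)}\|^2\le4\eta R$. Applying (3) to the average of $x_1,\dots,x_n$ yields
$$
\frac{4R}T\ge\frac{d^2/4}{4\pi^2d+4\eta R}.
$$
Hence $R\ge c\min\{dT,\ d\sqrt{T/\eta}\}\ge c\,d\sqrt{Td/\log T}$. ∎

## 5 The Ill-Conditioned Case

We now let $\kappa$ grow, so that overshooting and collinearity act together.

**Theorem 3.** *For $d\ge1$, $\kappa\ge4$ and $T\ge16\kappa^3(\kappa+d)$,*
$$
c\,d\sqrt{\kappa(\kappa+d)T}\le R_0(d,\kappa,T)\le C\,d\sqrt{\kappa(\kappa+d)T}\,(\log T)^{10}.
$$

The proof consists of six claims. Claims 1 and 2 give the lower bound, and Claims 3–6 give the upper bound. We have not optimized the power of the logarithm.

### 5.1 The Lower Bound

For $0<r\le\frac12$ and $\tau\in[0,r/2]$, define
$$
\psi_\infty(u)=\tfrac12(u-r)^2,\qquad\psi_\tau(u)=\psi_\infty(u)+\tfrac{\kappa-1}2(u-\tau)_+^2,\qquad\varepsilon=r^2/\kappa.
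$$
These functions are admissible coordinate costs. The minimizer of $\psi_\tau$ is $\tau+(r-\tau)/\kappa$, and the curvature to its right is $\kappa$. In each claim we specify $\varepsilon$, and the assumption on $T$ ensures $r\le\frac12$.

**Claim 1 (cost of caution).** $R_0(d,\kappa,T)\ge c\,d\kappa\sqrt T$.

**Proof of Claim 1.** Let $\varepsilon=\kappa/\sqrt T$, and first take $d=1$. Put $M=\lfloor\kappa/4\rfloor\ge\kappa/8$ and $\tau_j=2jr/\kappa$, so that $\tau_M\le r/2$. Give prior mass $\frac12$ to $\psi_\infty$ and $\frac1{2M}$ to each $\psi_{\tau_j}$ with $0\le j<M$. We show that the Bayes regret is at least $cT\varepsilon$. We may assume that the regret under $\psi_\infty$ is at most $2^{-11}T\varepsilon$.

Let $N$ count the rounds with $x_t\le r/2$, and let $N_j$ count those with $x_t\in(\tau_j,\tau_{j+1}]$. Under $\psi_\infty$ each round counted by $N$ costs at least $r^2/8$, so $\mathbb E_\infty N\le2^{-8}T/\kappa$. Thus at least half of the indices $j<M$ satisfy $\mathbb E_\infty N_j\le T/(16\kappa^2)$. Fix such a $j$. By Markov's inequality, the event $E_j=\{x_{\lceil T/2\rceil}>\tau_{j+1}\}$ has probability at least $\frac34$ under $\psi_\infty$.

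By monotonicity, the probability of $E_j$ does not depend on the cost to the right of $\tau_{j+1}$. To compute it under $\psi_{\tau_j}$, we may therefore replace that cost by $\psi_\infty$ there. The modified cost differs from $\psi_\infty$ only on $(\tau_j,\tau_{j+1}]$, and by at most $2\varepsilon$. The Kullback–Leibler divergence between the two experiments is at most $2\varepsilon^2\mathbb E_\infty N_j\le\frac18$.

By Pinsker's inequality, $E_j$ has probability at least $\frac12$ under $\psi_{\tau_j}$. On $E_j$, at least $T/2$ rounds cost at least $\frac\kappa2(r/\kappa)^2=\varepsilon/2$ each. This proves the case $d=1$.

For general $d$, draw the $f_i$ independently from this prior. Each coordinate of the algorithm is a randomized one-dimensional monotone algorithm, since the other costs can be drawn and simulated internally. The $d$ lower bounds add. ∎

In the next claim, the algorithm must decide within about $T/\kappa$ rounds which prices to hold back. Its only evidence is a noisy nondecreasing scalar signal, and this signal must stay small because it measures permanent overshoot.

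**Claim 2 (cost of collinearity).** $R_0(d,\kappa,T)\ge c\,d^{3/2}\sqrt{\kappa T}$.

**Proof of Claim 2.** By Claim 1 we may assume $d\ge256$. Let $\varepsilon=2^{-18}\sqrt{d\kappa/T}$ and $n=\lceil T/\kappa\rceil$, so that $d\le n\le2T/\kappa\le T/2$. Draw $\theta$ uniformly from $\{0,1\}^d$. Let $f_i=\psi_0$ if $\theta_i=1$, and $f_i=\psi_\infty$ otherwise. After subtracting the known quantity $\sum_i\psi_\infty(x_{t,i})$, the algorithm observes
$$
Z_t=S_t+\xi_t,\qquad S_t=\tfrac{\kappa-1}2\sum_i\theta_i(x_{t,i})_+^2.
$$
The sequence $S_t$ is nonnegative and nondecreasing. Suppose, for a contradiction, that the Bayes regret satisfies $R\le dT\varepsilon/128$.

*Step 1: the signal is small.* We have $\frac\kappa2u_+^2\le\kappa(u-r/\kappa)_+^2+\varepsilon$. Any overshoot present in round $n$ persists for at least $T/2$ rounds. Hence $\mathbb ES_n\le4R/T+d\varepsilon\le2d\varepsilon$. With $V=8d\varepsilon$, we get $\mathbb P(S_n>V)\le\frac14$.

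*Step 2: the algorithm recovers most of $\theta$.* Let $\hat\theta_i=\mathbf 1\{x_{n,i}\le r/2\}$. If $\theta_i=0$ and $\hat\theta_i=1$, then coordinate $i$ has already paid $nr^2/8\ge T\varepsilon/8$. If $\theta_i=1$ and $\hat\theta_i=0$, then it will pay at least $\frac T2\cdot\frac\kappa2(r/4)^2\ge T\varepsilon/8$. So the expected number of errors is at most $d/16$. The event $E$ that there are at most $d/4$ errors has probability at least $\frac34$.

Now modify the experiment by capping the signal at $V$, and from here on write $S_t$ for the capped signal. With the same noise and random seed, the two experiments agree through round $n$ unless the original signal exceeds $V$. Thus $\mathbb P(E)\ge\frac12$ in the capped experiment.

*Step 3: the signal has a short description.* Let $m=\lfloor d/256\rfloor$ and $\Delta=V/m\le2^{12}\varepsilon$. Let $\ell$ be the power of $4$ with $n/m\le\ell<4n/m$. Starting from $\mu_0=0$, define the nonnegative integer deficit $D_t=\lfloor S_t/\Delta\rfloor-\mu_{t-1}/\Delta$. If, for some $j\ge0$,
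$$
2^j\le D_t<2^{j+1}\quad\text{and}\quad t\text{ is a multiple of }\max\{1,\ell/4^j\},
$$
make the *update* $\mu_t=\mu_{t-1}+D_t\Delta$. Otherwise set $\mu_t=\mu_{t-1}$. Note that $\mu_t$ is determined before $\xi_t$ is drawn.

Divide the first $n$ rounds into stretches, each ending at an update or at round $n$. Within a stretch $D_t$ is nondecreasing. It spends at most $\ell/4^j$ non-update rounds in $[2^j,2^{j+1})$, and these contribute at most $4\ell\Delta^2$ to $\sum_t(S_t-\mu_t)^2$. A stretch with final deficit $D$ meets at most $D$ such ranges, and the final deficits sum to at most $m$. Every other round contributes at most $\Delta^2$. Hence
$$
\sum_{t\le n}(S_t-\mu_t)^2\le(n+4m\ell)\Delta^2\le17n\Delta^2. \tag{4}
$$

Let $\mathcal M$ be the set of sequences $\mu$ that this rule can produce from nondecreasing signals in $[0,V]$. There are at most $2^m$ lists of update sizes. Given the list, there are at most $4^m$ order-preserving assignments of the updates to the at most $m$ consecutive time blocks of length $\ell$. An update of size $D$ has at most $D^2\le4^D$ possible positions in its block. Therefore $|\mathcal M|\le32^m$.

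*Step 4: the description is too short.* Let $P$ be the joint law of $\theta$, the seed and $Z=(Z_1,\dots,Z_n)$ in the capped experiment. Under $Q$, let $\theta$ and the seed have the same law, and draw $Z$ independently from the uniform mixture of the laws $N(\mu,I_n)$, $\mu\in\mathcal M$. Bounding the mixture density below by the term constructed in Step 3 gives, pointwise,
$$
\log\frac{dP}{dQ}\le\log|\mathcal M|+\sum_{t\le n}\Big(\xi_t(S_t-\mu_t)+\tfrac12(S_t-\mu_t)^2\Big).
$$
The terms containing $\xi_t$ have mean zero under $P$. By (4) and the choice of $m$ and $\varepsilon$,
$$
\mathrm{KL}(P\|Q)\le4m+9n\Delta^2\le d/32.
$$
On the other hand, $\hat\theta$ is a function of $Z$ and the seed, so it is independent of $\theta$ under $Q$. Hoeffding's inequality gives $Q(E)\le e^{-d/8}$. By data processing,
$$
\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2\ge\frac d{16}-\log2>\frac d{32}.
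$$
This contradiction shows that $R>dT\varepsilon/128$. ∎

### 5.2 Monotone Group Testing

Algorithm 3 raises many prices together and watches the sum of their slopes. It examines a subgroup only when the sum has grown by more than its earlier measurements explain.

Fix a binary tree whose leaves are the coordinates. Each internal node has two children, and each root-to-leaf path has at most $H=\lceil\log_2d\rceil+1$ nodes. We identify a node with the set of leaves below it. Put
$$
\varepsilon=\sqrt{\kappa(\kappa+d)/T}\le\tfrac1{4\kappa},\qquad s_j=2^{-j-1}\kappa.
$$
Let $J$ be the least integer with $s_J\le\sqrt\varepsilon$, and let $w=\sqrt{\varepsilon/\kappa}\,/\,(2H(J+1))$. Phase $j$ uses the parameters
$$
s=s_j,\qquad h=w+\frac s{8H\kappa},\qquad\gamma=\frac s{10H},\qquad n=\Big\lceil\frac{12\log T}{\gamma^2h^2}\Big\rceil.
$$

> **Algorithm 3: Monotone Group Testing**
>
> Start at $(-1,\dots,-1)$. In each phase $j=0,\dots,J$, declare all coordinates *active* and repeat Visit(root) until none is active. Each repetition is a *sweep*. After phase $J$, or if a step would leave the cube, stay at the current point.
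>
> **Visit($v$):**
>
> 1. *Probe* $v$: sample $n$ times, raise every active coordinate in $v$ by $h$, and sample $n$ more times. Store the difference of the sample means, divided by $h$, as the record $\hat p_v$.
> 2. If $v$ is an active leaf and $\hat p_v\ge-s$, *retire* it for this phase.
> 3. If $v$ has children $v',v''$, and either $v$ is not fresh or $\hat p_v>\hat p_{v'}+\hat p_{v''}+4\gamma$, *open* $v$: call Visit($v'$) and then Visit($v''$).
>
> An internal node is *fresh* if it has been opened in this phase and none of its coordinates has retired since its last opening began.

For a probe of $v$, let $p_v$ be the sum of the secant slopes of the coordinates that it moves. Conditionally on the past, $\mathbb P(|\hat p_v-p_v|>\gamma)\le2T^{-3}$. So with probability at least $1-2T^{-2}$, every probe completed within the horizon satisfies
$$
|\hat p_v-p_v|\le\gamma. \tag{5}
$$
In Claims 3–5 we assume (5). For the analysis, we continue the run beyond round $T$ with exact records. We repeatedly use the fact that, by convexity, the successive secant slopes of a coordinate are nondecreasing.

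**Claim 3 (no slope is hidden).** *If coordinate $i$ is active at the end of a sweep, then its last step had secant slope less than $-s/2$.*

**Proof of Claim 3.** Let $v$ be the last node containing $i$ that was probed in the sweep. If $v$ is the leaf $i$, the slope is less than $-s+\gamma$.

Otherwise $v$ was probed and not opened, so it was fresh. Consider that moment. An internal child of a fresh node is fresh: at the parent's last opening it was either fresh or opened, and none of its coordinates has retired since. So all internal descendants of $v$ are fresh. Consequently every descendant's record was taken in this phase with its present set of active coordinates.

Every internal node $u$ at or below $v$, with children $u',u''$, satisfies
$$
\hat p_u\le\hat p_{u'}+\hat p_{u''}+4\gamma. \tag{6}
$$
If $u$ was not opened at its last visit, this is the test in Step 3. If it was, then its children were probed after it with the same active coordinates. In that case $p_u\le p_{u'}+p_{u''}$, and (6) follows from (5).

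Let $a(u)$ be the sum of the secant slopes, in the present probe of $v$, of the active coordinates in $u$. By convexity and (5), $\hat p_u\le a(u)+\gamma$ for every descendant $u$. Let $u_1,\dots,u_m$, where $m<H$, be the siblings that branch off the path from $v$ to $i$. They partition $v\setminus\{i\}$. Iterating (6) along the path gives
$$
a(v)-\gamma\le\hat p_v\le\hat p_i+\sum_{l\le m}\hat p_{u_l}+4m\gamma\le\hat p_i+a(v)-a(i)+5m\gamma.
$$
Since $i$ is active, $\hat p_i<-s$. Therefore $a(i)<-s+5H\gamma=-s/2$. ∎

**Claim 4 (progress and overshooting).** *Throughout phase $j$, every coordinate has $f_i'(x_i)\ge-4s_j$. At the end of the phase, $f_i'(x_i)\ge-2s_j$. At all times, $x_i\le x_i^*+\sqrt{\varepsilon/\kappa}\le1$.*

**Proof of Claim 4.** Initially $f_i'(-1)\ge-3\kappa/2\ge-4s_0$. A coordinate retires only after a step of slope at least $-s_j-\gamma\ge-2s_j=-4s_{j+1}$. This proves the first two statements.

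By Claim 3 and (1), a coordinate that is active at the end of a sweep satisfies
$$
x_i\le x_i^*-\frac s{2\kappa}+h. \tag{7}
$$
One sweep raises it by at most $Hh$. So if $X_j$ is its position at the start of phase $j$, then throughout that phase
$$
x_i\le\max\Big\{X_j,\ x_i^*-\frac{s_j}{2\kappa}\Big\}+2Hw+\frac{s_j}{4\kappa}.
$$
Since $X_0=-1\le x_i^*-s_0/(2\kappa)$, induction gives $X_j\le x_i^*-s_j/(2\kappa)+2Hjw$ for $j\le J+1$. The definition of $w$ completes the proof. In particular, no step is blocked by the boundary. ∎

**Claim 5 (number of probes).** *Each phase makes at most $CH^2(\kappa+d)$ probes.*

**Proof of Claim 5.** By Claim 4 and (1), the phase starts with $x_i\ge x_i^*-4s$. Each sweep raises every active coordinate by at least $h$. By (7), there are at most $4s/h+2\le32H\kappa+2$ sweeps.

Fix an internal node $v$. Call an opening of $v$ *regular* if $v$ was fresh and none of its coordinates retires in that sweep. At most $2|v|+1$ openings are not regular.

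After each opening of $v$, let $\sigma_i$ be the secant slope of $i\in v$ in the latest probe of a child of $v$ that moved $i$. The potential $\Phi=\sum_{i\in v}\min\{\sigma_i,0\}$ is nondecreasing and lies in $[-4s|v|,0]$.

A regular opening has the same active coordinates as the preceding opening. By Claim 3, their old and new slopes are all negative. Using convexity, (5) and the test in Step 3,
$$
p_{v'}^{\rm new}+p_{v''}^{\rm new}\ge p_v\ge\hat p_v-\gamma>\hat p_{v'}^{\rm old}+\hat p_{v''}^{\rm old}+3\gamma\ge p_{v'}^{\rm old}+p_{v''}^{\rm old}+\gamma.
$$
So each regular opening increases $\Phi$ by at least $\gamma$, and there are at most $4s|v|/\gamma=40H|v|$ of them.

Since $\sum_v|v|\le Hd$, the phase has at most $43H^2d$ openings. The number of probes is the number of sweeps plus twice the number of openings. ∎

**Claim 6 (total regret).** *Algorithm 3 is monotone and has regret at most $CdT\varepsilon(\log T)^{10}$.*

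**Proof of Claim 6.** No coordinate is ever lowered. A round costs at most $2\kappa d$, so the failure of (5) contributes at most $4\kappa d/T$.

Assume (5). By Claim 4, (1) and $s_J>\sqrt\varepsilon/2$, a round in phase $j$ costs at most $8ds_j^2$, and a round after phase $J$ costs at most $2d\varepsilon$. A probe lasts $2n$ rounds, and $ns^2\le s^2+CH^2w^{-2}\log T$. By Claim 5, the regret is at most
$$
2dT\varepsilon+CH^2d(\kappa+d)\Big(\kappa^2+H^4(J+1)^3\,\frac\kappa\varepsilon\log T\Big).
$$
Finally, $\kappa\le1/\varepsilon$, $\kappa(\kappa+d)/\varepsilon=T\varepsilon$, and both $H$ and $J+1$ are $O(\log T)$. This proves the claim and completes the proof of Theorem 3. ∎

The proof of Claim 1 remains valid if each $f_i$ is observed separately with its own standard Gaussian noise, as in the feedback model of [2]. So when $d\le\kappa$, under the hypotheses of Theorem 3, replacing these $d$ observations by a single observation of the total loses at most logarithmic factors.

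## 6 Conclusion and Open Questions

The one-product guarantee of [1] does not extend to many products without loss when only the total cost is observed. For separable costs with fixed $\kappa>1$ and $T\ge d^2$, monotonicity costs a factor $\Theta(\sqrt d)$. An algorithm that attains the unconstrained rate must be allowed order $d$ reversals per price.

Several questions remain. The logarithmic gap in Theorem 3 is open, as is the joint dependence on $\kappa$ and the reversal budget $k$. Our upper bounds assume that the minimizer stays a constant distance from the boundary, and we do not know how the rates change without this margin. It would also be useful to identify the non-separable costs for which the trade-off of Theorem 1 can still be attained.

## A The projected van Trees inequality

**Proof of Lemma 1.** Let $\nu$ be the prior density of one coordinate. It vanishes at $\pm\rho$ and has Fisher information $\pi^2/\rho^2$. Given the algorithm's random seed, each $x_t$ is a function of $Y_1,\dots,Y_{t-1}$. The joint density of $(\theta,Y)$ is then
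$$
p(\theta,y)=\prod_i\nu(\theta_i)\prod_{t\le n}\frac1{\sqrt{2\pi}}\exp\Big(-\tfrac12\big(y_t-h(x_t)-\langle\theta,\phi_t\rangle\big)^2\Big).
$$
Its score is $S=\nabla_\theta\log p=S_0+\sum_t\xi_t\phi_t$, where $S_0=(\nu'(\theta_i)/\nu(\theta_i))_i$.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the span of the vectors $\phi_{a(t)}$. It depends only on the seed and the observations, and its rank is at least $d/2$. Fix the seed and $y$, and integrate by parts in $\theta$. The boundary terms vanish, and the vector field $\Pi(\hat\theta-\theta)$ has divergence $-\operatorname{tr}\Pi$. Integrating also over $y$ and the seed gives
$$
\mathbb E\langle\hat\theta-\theta,\Pi S\rangle=\mathbb E\operatorname{tr}\Pi\ge d/2. \tag{8}
$$

Since $\Pi\phi_{a(t)}=0$, we have $\Pi S=\Pi S'$, where
$$
S'=S_0+\sum_t\xi_t(\phi_t-\phi_{a(t)}).
$$
Thus $\|\Pi S\|\le\|S'\|$. Because $a(t)\le t$, the coefficient of $\xi_t$ is determined before $\xi_t$ is drawn. The terms of $S'$ are therefore orthogonal in $L^2$, and
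$$
\mathbb E\|S'\|^2=\pi^2d/\rho^2+\sum_t\mathbb E\|\phi_t-\phi_{a(t)}\|^2.
$$
Applying Cauchy–Schwarz to (8) gives (3). The same argument with $\Pi=I$ and $S'=S$ gives (2). ∎
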